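# The cost of a single copy: κ-entanglement versus the exact PPT entanglement cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When operations that completely preserve the positivity of the partial transpose (PPT) are free, the κ-entanglement of a state gives, up to rounding, the number of ebits needed to prepare one exact copy. This number can exceed the cost per copy of many exact copies. We determine by how much. If one party has dimension $d$ and the other has arbitrary finite dimension, the largest excess is $\frac12\log_2 d-1+O(d^{-1/2})$ ebits. It is approached by antisymmetric states, whose exact cost we compute through the rotation that underlies Grover's algorithm. If both parties have dimension $d$, the largest excess is still of order $\log d$, even among states whose cost per copy lies below any fixed positive number. On the other hand, $n$ copies never cost more than $n$ times the asymptotic rate plus $\log_2(d/2+6)$ ebits. In infinite dimensions, we show that the exact cost is the limit of the costs of finite truncations whenever the κ-entanglement is finite, and that it can otherwise be infinite while this limit is arbitrarily small.

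---

*Introduction.*—The entanglement cost of a state counts the maximally entangled qubit pairs, or ebits, that two distant parties must spend to create it [1]. It is usually quoted as a rate, obtained by preparing many copies together. Anyone who needs only a few copies should know how far the actual expense can be from this rate.

The question can be made precise when the free operations are the completely PPT-preserving channels of Rains [2] and no error is allowed, a setting introduced by Audenaert, Plenio, and Eisert [3]. Wang and Wilde [4] showed that the cost of one copy is determined, up to rounding, by a semidefinite program, the κ-entanglement $E_\kappa$. They also stated that $E_\kappa$ is additive, which would make it equal to the asymptotic rate $E_{\rm PPT}$. That statement was later withdrawn [5].

Lami, Mele, and Regula [6] gave a counterexample to additivity and constructed a lower and an upper hierarchy of semidefinite programs converging to $E_{\rm PPT}$. Brinster *et al.* [7] proved that no fixed level of the lower hierarchy is exact in all dimensions, and left the same question open for the upper one. Mele, Sen, and Lami [8] showed that about half the total dimension is a sufficient number of levels.

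These works explain how to compute the rate, but they do not say how far it can be from $E_\kappa$. To our knowledge, it was not known whether $E_\kappa-E_{\rm PPT}$ is bounded by a universal constant. Tensor powers of a counterexample do not help, because the difference stays bounded along them (Theorem 3).

In this paper, we find the largest possible difference up to a vanishing term. It is $\frac12\log_2d-1+o(1)$ when one local dimension is $d$ and the other is unrestricted, and it remains of order $\log d$ on $d\times d$ systems. We deduce that no fixed level of the upper hierarchy comes within a bounded error of the cost. We also determine the exact cost on separable Hilbert spaces, the setting of [4].

Antisymmetric states are a familiar source of nonadditivity [9,10], and strong nonadditivity of the exact cost under local operations and classical communication was shown in [11]. Anticommuting matrices were used in [12] to show that spectral bounds on partial transposes are sharp.

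We now fix notation. Logarithms are base two, and systems are finite-dimensional until Theorem 4. Let $X^\Gamma$ be the partial transpose of $X_{AB}$ on Alice's system $A$; transposing $B$ instead changes none of the costs. We call $S$ *PPT* if $S\ge0$ and $S^\Gamma\ge0$, and we write
$$X\preceq S\quad\text{if}\quad -S\le X^\Gamma\le S .$$
The one-shot cost $E^{(1)}_{\rm PPT}(\rho)$ is the logarithm of the least Schmidt rank of a maximally entangled state that a free channel converts exactly into $\rho$. Its regularization is $E_{\rm PPT}(\rho)$. We set
$$\kappa(\rho):=2^{E_\kappa(\rho)}:=\inf\{\operatorname{Tr}S:\rho\preceq S,\ S^\Gamma\ge0\},\qquad \chi(\rho):=2^{E_{\rm PPT}(\rho)} .$$

A *chain* for $\rho$ is a sequence $\rho\preceq S_0\preceq S_1\preceq\cdots$. It is *closed* if it ends in a PPT operator, and the trace of that operator is its *value*. By [6], $\chi(\rho)$ is the infimum of the values of closed chains. Level $p$ of the upper hierarchy, $\kappa_p(\rho)$, is the least value of a chain that closes at $S_{p-1}$. Thus $\kappa_1=\kappa$.

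*Antisymmetric states.*—Take the maximally mixed state of $k+1$ fermions in $d$ modes, and give one particle to Alice and the rest to Bob. The result is the normalized projector $\alpha_{d,k}$ onto $\wedge^{k+1}\mathbb C^d\subset\mathbb C^d\otimes\wedge^k\mathbb C^d$.

**Proposition 1.** *Let $d\ge6$ be even and $\alpha=\alpha_{d,d/2}$. Put $\theta=\arcsin(1/\sqrt{d+2})$ and $r=\lfloor\pi/(4\theta)\rfloor$. Then*
$$E^{(1)}_{\rm PPT}(\alpha)=\log\Big(\frac d2+1\Big),\qquad E_\kappa(\alpha)=\log\frac d2,$$
$$E_{\rm PPT}(\alpha)=\log\frac{\sin((2r+1)\theta)}{\sin\theta}\le\frac12\log(d+2).$$

The iteration $X\mapsto|X^\Gamma|$ consists of two reflections, the partial transpose and a change of sign. The anticommutation relations confine both to two dimensions, where their product is a rotation by $2\theta$. This is the rotation of Grover search among $d+2$ items [13], and it carries $\alpha$ into the PPT cone in $r$ steps.

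Most of the saving appears already for two copies, since $E_\kappa(\alpha^{\otimes2})<E_\kappa(\alpha)+3$. Allowing an error does not remove the gap: any state within trace distance $\varepsilon<1$ of $\alpha$ has one-shot cost at least $\log[(1-\varepsilon)(d/2+1)]$.

*The largest gap.*—The following inequality shows that these states are asymptotically extremal.

**Proposition 2.** *If $\dim A=d$, then*
$$\kappa(\rho)\le\frac12\sqrt{(d+2)\big(\chi(\rho)^2-\|\rho^\Gamma\|_1^2\big)}+\frac52\chi(\rho). \tag{1}$$
*Conversely, for even $d$ and $1\le x\le\sqrt{d+2}$, some state with $\dim A=d$ satisfies $\chi\le x$ and*
$$\kappa\ge\tfrac12\sqrt{(d+1)(x^2-1)}-\tfrac12 .$$

To prove (1), we follow an optimal dual witness for $\kappa$ along a closed chain. Its expectation value can fall only slowly, and while it is large it forces the trace to grow. Combining the two propositions gives our main result.

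**Theorem 1.** *The supremum of $E_\kappa(\rho)-E_{\rm PPT}(\rho)$ over all states with $\dim A=d$ and $\dim B<\infty$ is*
$$\tfrac12\log d-1+O(d^{-1/2}).$$
*The same holds with $E^{(1)}_{\rm PPT}$ in place of $E_\kappa$.*

Since $\kappa\le p\,\kappa_p$ (Lemma 1 below), Proposition 1 also settles the question left open in [7].

**Corollary.** *For each fixed $p$, the difference $\log\kappa_p-E_{\rm PPT}$ is unbounded over finite-dimensional states.*

*Equal local dimensions.*—Bob's dimension in Proposition 1 is exponential in $d$. This is not needed for a gap of order $\log d$.

**Theorem 2.** *For every $d$ and $0<\varepsilon\le1$, there is a state on $\mathbb C^d\otimes\mathbb C^d$ with*
$$\chi\le1+\varepsilon,\qquad \kappa\ge\frac{\varepsilon}{16}\,d^{1/23}-1 .$$

For $\alpha_{5,2}$, the partial transpose acts exactly as a Hadamard matrix. On tensor powers it therefore acts as a Fourier transform. We use the fact that the indicator function of an elliptic quadric [14] is nonnegative and yet nearly a Fourier eigenfunction with eigenvalue $-1$. This reproduces the same slow rotation in polynomial dimension.

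*Finitely many copies.*—The excess does not accumulate with the number of copies.

**Theorem 3.** *If $\dim A=d$, then for every $n\ge1$,*
$$nE_{\rm PPT}(\rho)\le E^{(1)}_{\rm PPT}(\rho^{\otimes n})\le nE_{\rm PPT}(\rho)+\log(d/2+6).$$

A bound of this kind involving both local dimensions can be deduced from [8]; ours needs only the smaller one. By Theorems 2 and 3, for each fixed accuracy, $\Theta(\log d)$ copies are necessary and sufficient to bring the cost per copy within that accuracy of the rate for all $d\times d$ states.

*Infinite dimensions.*—Let $A$ and $B$ be separable Hilbert spaces with fixed orthonormal bases. Let $\Pi_N$ project onto the first $N$ basis vectors of each party, and let $\rho_N$ be the state proportional to $\Pi_N\rho\Pi_N$. The κ-entanglement of $\rho$ is the limit of that of its truncations [4]. For the exact cost, this can fail.

**Theorem 4.** *If $E_\kappa(\rho)<\infty$, then $E_{\rm PPT}(\rho)=\lim_NE_{\rm PPT}(\rho_N)$. Otherwise $E_{\rm PPT}(\rho)=\infty$. In particular, $E_{\rm PPT}$ is additive on separable Hilbert spaces. For every $\varepsilon>0$, there is a state with*
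$$\lim_NE_{\rm PPT}(\rho_N)\le\varepsilon,\qquad E_{\rm PPT}(\rho)=\infty .$$

Thus the exact cost is not lower semicontinuous. The closest earlier example we know is a state with finite negativity and infinite standard robustness of entanglement [15].

*Conclusions.*—Up to a vanishing term, the κ-entanglement overestimates the exact cost by at most $\frac12\log d-1$ ebits, and antisymmetric states show that this bound cannot be improved. Two constants remain undetermined. On $d\times d$ systems, the coefficient of $\log d$ in the largest gap lies between $1/23$ and $1/2$. For a bound uniform in $n$, as in Theorem 3, it lies between $1/2$ and $1$.

---

# Supplemental Material

## I. Chains and witnesses

We rely on two published results.

**(F1)** [4, Propositions 1 and 2] The number $2^{E^{(1)}_{\rm PPT}(\rho)}$ is the least positive integer $M$ for which some state $G$ satisfies
$$-(M-1)G^\Gamma\le\rho^\Gamma\le(M+1)G^\Gamma .$$
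Moreover, $\kappa(\rho)-1\le M\le\kappa(\rho)+2$, so that $\chi(\rho)=\lim_n\kappa(\rho^{\otimes n})^{1/n}$. These statements hold on separable Hilbert spaces and do not use the withdrawn additivity claim.

**(F2)** [6] In finite dimensions, $\chi=\inf_p\kappa_p$, and $E_{\rm PPT}$ is additive.

We extend $\kappa$ and $\chi$ homogeneously to positive operators. In any chain, $S_j\ge0$ and the traces $t_j:=\operatorname{Tr}S_j$ are nondecreasing, with $t_0\ge\|\rho^\Gamma\|_1$. A closed chain can be continued forever at constant trace by setting $S_{j+1}=S_j^\Gamma$. Closed chains can therefore be added term by term, which gives $\chi(X+Y)\le\chi(X)+\chi(Y)$ for $X,Y\ge0$.

**Lemma 1.**

(a) *If $X\preceq S$ and $X'\preceq S'$, then $X\otimes X'\preceq S\otimes S'$. If all four act on the same space, then $\operatorname{Tr}[XX']\le\operatorname{Tr}[SS']$.*

(b) *If $N\ge0$, then $N\preceq I_A\otimes\operatorname{Tr}_AN$.*

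(c) *If a chain for $\rho$ closes at $S_{p-1}$, then $\kappa(\rho)\le t_0+\dots+t_{p-1}$. In particular, $\kappa\le p\,\kappa_p$.*

**Proof.** (a) Expand the four positive operators $(S\pm X^\Gamma)\otimes(S'\pm X'^\Gamma)$ and add them in pairs. The trace inequality follows in the same way, using $\operatorname{Tr}[X^\Gamma X'^\Gamma]=\operatorname{Tr}[XX']$.

(b) The maps $X\mapsto\operatorname{Tr}[X]I\pm X^T$ are completely positive, because their Choi operators are the identity plus or minus the swap.

(c) As in [7], let $S=S_0+S_1^\Gamma+S_2+S_3^\Gamma+\cdots$, with $p$ terms. Each of $S-S_0$ and $S^\Gamma$ is a sum of positive pairs $S_j^\Gamma+S_{j+1}$, possibly with a leftover term $S_{p-1}^\Gamma\ge0$. Hence $S$ is feasible for $\kappa(\rho)$. ∎

**Lemma 2.** *Let $U_0,U_1\ge0$ and $T_0=U_0+U_1^\Gamma$. If $\operatorname{Tr}[\sigma T_0]\le h$ for every PPT state $\sigma$, then*
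$$h\,\kappa(\rho)\ge\operatorname{Tr}[\rho(U_0-T_0)] .$$
*If $T_0=I$, then also $2^{E^{(1)}_{\rm PPT}(\rho)}\ge\operatorname{Tr}[\rho U_0]$.*

**Proof.** If $S$ is feasible for $\kappa(\rho)$, then $S^\Gamma$ is PPT, and
$$h\operatorname{Tr}S\ge\operatorname{Tr}[S^\Gamma T_0]\ge\operatorname{Tr}[SU_1]\ge-\operatorname{Tr}[\rho^\Gamma U_1]=\operatorname{Tr}[\rho(U_0-T_0)] .$$
If $T_0=I$, the same computation applies with $h=1$ to the operator $S=(M-1)G^\Gamma$ from (F1). ∎

## II. The universal upper bound

**Proof of inequality (1).** The program for $\kappa(\rho)$ is strictly feasible. By semidefinite duality, there are $V_+,V_-,U\ge0$ with
$$V_++V_-+U^\Gamma=I,\qquad \kappa(\rho)=\operatorname{Tr}[\rho^\Gamma(V_+-V_-)] .$$
Put $H_j=V_++V_-$ for even $j$ and $H_j=U$ for odd $j$. Then $H_j\ge0$ and $H_j^\Gamma=I-H_{j+1}$ for all $j$.

Define positive operators on $B$ by
$$g_j:=\frac{I_B+\operatorname{Tr}_AH_j}{d+2}.$$
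They satisfy $g_j+g_{j+1}=I_B$. By Lemma 1(b),
$$H_{j+1}=I-H_j^\Gamma\le(d+2)\,I_A\otimes g_j . \tag{S1}$$

Fix a closed chain of value $c$, continued forever. For a Hermitian operator $K$ on $B$, set
$$w_j(K):=\operatorname{Tr}[KS_jKH_j],\qquad t_j(K):=\operatorname{Tr}[K^2S_j],$$
and write $w_j=w_j(I)$. Since $\rho\preceq S_0$, we have $\kappa(\rho)\le w_0$.

Conjugation by $K$ commutes with $\Gamma$, so
$$\operatorname{Tr}[KS_j^\Gamma KH_{j+1}]=t_j(K)-w_j(K).$$
Pairing $S_{j+1}+S_j^\Gamma\ge0$ with $KH_{j+1}K\ge0$ gives
$$w_{j+1}(K)\ge w_j(K)-t_j(K). \tag{S2}$$
Pairing $S_{j+1}-S_j^\Gamma\ge0$ with the same operator and using (S1) gives
$$w_{j+1}(K)+w_j(K)-t_j(K)\le(d+2)\,\|Kg_jK\|_\infty\,(t_{j+1}-t_j). \tag{S3}$$

Choose $K_j=\frac32I-g_j$. Since $x(\frac32-x)^2\le\frac12$ on $[0,1]$, inequalities (S2) and (S3) imply
$$w_j(K_j)-t_j(K_j)\le\tfrac{d+2}4(t_{j+1}-t_j). \tag{S4}$$
Using (S4) at $j+1$, together with (S2) for $K=K_{j+1}$, we also obtain
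$$w_j(K_{j+1})-t_j(K_{j+1})-t_{j+1}(K_{j+1})\le\tfrac{d+2}4(t_{j+2}-t_{j+1}). \tag{S5}$$

The function $w_j(K)=\|H_j^{1/2}KS_j^{1/2}\|_2^2$ is convex in $K$, and $K_j+K_{j+1}=2I$. Hence
$$w_j(K_j)+w_j(K_{j+1})\ge2w_j .$$
Moreover, $K_j^2+K_{j+1}^2\le\frac52I$ and $K_{j+1}^2\le\frac94I$, so the three subtracted terms in (S4) and (S5) sum to at most $5c$. Adding (S4) and (S5) therefore yields
$$z_j:=\max\{w_j-\tfrac52c,\,0\}\le\tfrac{d+2}8(t_{j+2}-t_j). \tag{S6}$$

Two applications of (S2) with $K=I$ give $z_j-z_{j+2}\le t_j+t_{j+1}\le t_j+t_{j+2}$. Consequently,
$$z_j^2-z_{j+2}^2\le2z_j(z_j-z_{j+2})\le2z_j(t_j+t_{j+2})\le\tfrac{d+2}4(t_{j+2}^2-t_j^2).$$
For large $j$ we have $t_j=c$, and then $z_j=0$ by (S6). Summing over even $j$ gives $z_0^2\le\frac{d+2}4(c^2-t_0^2)$, and so
$$\kappa(\rho)\le z_0+\tfrac52c\le\tfrac12\sqrt{(d+2)(c^2-\|\rho^\Gamma\|_1^2)}+\tfrac52c .$$
By (F2), we may let $c$ tend to $\chi(\rho)$. ∎

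## III. A rotation lemma

Both families of examples rest on the following construction. Let $k,l\ge1$, and suppose that Hermitian operators $U_0,U_1,T_0$ and $T_1:=T_0^\Gamma$ satisfy
$$U_0+U_1^\Gamma=T_0,\qquad 0\le U_0\le(k+1)T_0,\qquad 0\le U_1\le(l+1)T_1 . \tag{S7}$$
Put $P_0=U_0/(k+1)$ and $P_1=U_1/(l+1)$. Define acute angles by
$$\tan^2\theta_0=\frac{l}{k(k+l+1)},\qquad \tan^2\theta_1=\frac{k}{l(k+l+1)},$$
and let $\omega=\theta_0+\theta_1$. Since $\tan\theta_0\tan\theta_1<1$, we have $\omega<\pi/2$. Reading the indices of $\theta$, $T$, $P$, and $X$ modulo two, set
$$X_j(\phi):=\frac{\cos\phi}{\cos\theta_j}(T_j-P_j)+\frac{\sin\phi}{\sin\theta_j}P_j .$$

**Lemma 3.** *Under (S7):*

(a) *$X_j(\phi)^\Gamma=X_{j+1}(\omega-\phi)$ for all $\phi$.*

(b) *$X_j(\phi)\preceq X_{j+1}(\phi-\omega)$ for $\omega\le\phi\le\omega+\pi/2$.*

(c) *$X_j(\phi)$ is PPT for $0\le\phi\le\omega$.*

*Consequently, for $0\le\phi\le\pi/2$ and $r=\lfloor\phi/\omega\rfloor$,*
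$$\chi(X_0(\phi))\le\operatorname{Tr}X_r(\phi-r\omega). \tag{S8}$$

**Proof.** Let $J_j=\cot\theta_j\,P_j-\tan\theta_j\,(T_j-P_j)$. The addition formulas give
$$X_j(\phi)=\cos(\phi-\theta_j)\,T_j+\sin(\phi-\theta_j)\,J_j .$$
Substituting the values of the angles, we find
$$J_0=\frac{(k+l)U_0-lT_0}{\sqrt{kl(k+l+1)}},\qquad J_1=\frac{(k+l)U_1-kT_1}{\sqrt{kl(k+l+1)}} . \tag{S9}$$
Thus $J_0^\Gamma=-J_1$ by (S7), which proves (a).

Both $P_j$ and $T_j-P_j$ are positive. For $0\le\psi\le\pi/2$, it follows that $X_j(\psi)\ge0$ and $X_j(\psi)\pm X_j(-\psi)\ge0$. Together with (a), this proves (b) and (c). Applying (b) $r$ times and then (c) gives a closed chain, and hence (S8). ∎

## IV. Antisymmetric states

Let $d=k+l$ with $k,l\ge1$, and take $A=\mathbb C^d$ and $B=\wedge^k\mathbb C^d$. Write $D=d\binom dk$ for the total dimension. Let $a_1,\dots,a_d$ be the fermionic annihilation operators, which are real matrices in the occupation basis. Define
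$$U_0=\sum_{i,j}|i\rangle\langle j|\otimes a_ia_j^\dagger,\qquad U_1=\sum_{i,j}|i\rangle\langle j|\otimes a_i^\dagger a_j .$$
The anticommutation relations say that $U_0+U_1^\Gamma=I$.

The map $C=\sum_j\langle j|\otimes a_j^\dagger$ from $AB$ to $\wedge^{k+1}\mathbb C^d$ satisfies $C^\dagger C=U_0$ and $CC^\dagger=(k+1)I$. Hence $P_0$ is the projector onto the antisymmetric subspace. The same argument with $\sum_j\langle j|\otimes a_j$ shows that $P_1$ is a projector. Thus (S7) holds with $T_0=T_1=I$.

From $\operatorname{Tr}U_0=lD/d$ and $\operatorname{Tr}U_1=kD/d$, we get $\operatorname{Tr}P_j=D\sin^2\theta_j$. It follows that
$$\operatorname{Tr}[X_j(\phi)X_j(\psi)]=D\cos(\phi-\psi),\qquad X_j(\theta_j)=I,\qquad \alpha_{d,k}=\frac{X_0(\pi/2)}{D\sin\theta_0}. \tag{S10}$$

Proposition 1 is the case $k=l$ of the following statement.

**Proposition 3.** *Let $\alpha=\alpha_{d,k}$ and $r=\lfloor\pi/(2\omega)\rfloor$. Then*
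$$\chi(\alpha)=\frac{\sin(r\omega+\theta_r)}{\sin\theta_0},\qquad E^{(1)}_{\rm PPT}(\alpha)=\log(k+1),\qquad \kappa(\alpha^{\otimes2})\le\frac{2(k+1)d}{l}.$$
*If $kl\ge d+1$, then $\kappa(\alpha)=k$.*

**Proof.** *Asymptotic cost.* The upper bound follows from (S8) and (S10). For the lower bound, put $Y_j=X_j(\theta_r+(r-j)\omega)$. By Lemma 3(b),
$$Y_0\preceq Y_1\preceq\dots\preceq Y_r=I .$$
For any closed chain for $\alpha$, continued forever, Lemma 1(a) gives
$$\operatorname{Tr}[\alpha Y_0]\le\operatorname{Tr}[S_0Y_1]\le\dots\le\operatorname{Tr}[S_{r-1}Y_r]=t_{r-1}.$$
The left side equals $\sin(r\omega+\theta_r)/\sin\theta_0$, and the right side is at most the value of the chain.

*One-shot cost.* Lemma 2 gives $2^{E^{(1)}_{\rm PPT}(\rho)}\ge(k+1)\operatorname{Tr}[\rho P_0]$ for every state $\rho$. This proves the lower bound, as well as the claim in the main text about states with $\frac12\|\rho-\alpha\|_1\le\varepsilon$. Conversely, $\alpha$ is a mixture of the vectors $C^\dagger|s\rangle/\sqrt{k+1}$, where $|s\rangle$ runs over the occupation basis of $\wedge^{k+1}\mathbb C^d$. Each is maximally entangled with Schmidt rank $k+1$, so shared randomness and local isometries suffice.

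*κ-entanglement.* Lemma 2 gives $\kappa(\alpha)\ge k$. For the converse, take
$$S=\frac{d}{(d+1)D}(kI+U_1).$$
It has trace $k$, and $S^\Gamma$ is a positive multiple of $(k+1)I-U_0\ge0$. On the range and kernel of $P_1$, the operator $DS$ has eigenvalues $d$ and $dk/(d+1)$. On the same subspaces, $D\alpha^\Gamma=\frac dl(I-U_1)$ has eigenvalues $-d$ and $d/l$. Hence $\alpha\preceq S$ when $kl\ge d+1$.

*Two copies.* Let
$$S=X_1(0)^{\otimes2}+X_1(\pi/2)^{\otimes2}+X_1(\omega)^{\otimes2}.$$
By Lemma 3(a), $S^\Gamma=2X_0(0)^{\otimes2}+X_0(\pi/2)^{\otimes2}\ge0$. Expand in tensor products of the positive operators $X_1(0)$ and $X_1(\pi/2)$, and write $s=\sin\omega$, $c=\cos\omega$. The coefficients of $S$ are $(1+c^2,sc,sc,1+s^2)$. Those of $(X_0(\pi/2)^{\otimes2})^\Gamma$ are $(s^2,-sc,-sc,c^2)$. Therefore $X_0(\pi/2)^{\otimes2}\preceq S$. Since $\operatorname{Tr}S\le2D^2$, we obtain $\kappa(\alpha^{\otimes2})\le2/\sin^2\theta_0=2(k+1)d/l$. ∎

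**Proof of the converse in Proposition 2.** Take $k=l=d/2$ and $\lambda=\sqrt{x^2-1}$, so that $\lambda\le\sqrt{d+1}=\cot\theta_0$. Then
$$\rho=\frac{I+\lambda J_0}{D}=\frac xD\,X_0(\theta_0+\arctan\lambda)$$
is a state. Equations (S8) and (S10) give $\chi(\rho)\le x$. By (S9), $U_0=\frac12(I+\sqrt{d+1}\,J_0)$. Since $\operatorname{Tr}J_0=0$ and $\operatorname{Tr}J_0^2=D$, Lemma 2 gives $\kappa(\rho)\ge\frac12(\lambda\sqrt{d+1}-1)$. ∎

**Proof of Theorem 1.** By (1), (F1), and $\chi\ge1$, both $\kappa/\chi$ and $2^{E^{(1)}_{\rm PPT}}/\chi$ are at most $\frac12\sqrt{d+2}+\frac92$. For even $d\ge6$, Proposition 1 gives a state for which both are at least $d/(2\sqrt{d+2})$. For odd $d$, embed the state for $d-1$. Taking logarithms proves the theorem. ∎

## V. Equal local dimensions

### A. The partial transpose as a Fourier transform

Take $(k,l)=(2,3)$ in Section IV. The system is $\mathbb C^5\otimes\mathbb C^{10}$, the projectors $P_0$ and $P_1$ have ranks $10$ and $5$, and $3P_0^\Gamma=I-4P_1$. Define
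$$e_0=\frac{I-P_0}{\sqrt{40}},\qquad e_1=\frac{P_0}{\sqrt{10}},\qquad f_0=\frac{I-P_1}{\sqrt{45}},\qquad f_1=\frac{P_1}{\sqrt5}.$$
Direct substitution gives
$$e_0^\Gamma=\frac{f_0+f_1}{\sqrt2},\qquad e_1^\Gamma=\frac{f_0-f_1}{\sqrt2},$$
and hence the same relations with $e$ and $f$ exchanged. All four matrices are real and symmetric, so it does not matter which tensor factor is transposed.

Let $q=2^m$ with $m\ge2$, and take $4m$ copies of this system. Give Alice the five-dimensional factor in half of them and the ten-dimensional factor in the other half. Each party then has dimension $50^{2m}$. For $z\in\mathbb F_2^{4m}$, put
$$E_z=e_{z_1}\otimes\dots\otimes e_{z_{2m}}\otimes f_{z_{2m+1}}\otimes\dots\otimes f_{z_{4m}},$$
and define $F_z$ by exchanging $e$ and $f$. Each family consists of positive operators that are orthonormal for the Hilbert–Schmidt inner product. For any real function $u$,
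$$\Big(\sum_zu(z)E_z\Big)^\Gamma=\sum_y\hat u(y)F_y,\qquad \hat u(y)=q^{-2}\sum_z(-1)^{y\cdot z}u(z). \tag{S11}$$
Each of $E_0$ and $F_0$ equals $R^{-1/2}$ times a projector of rank $R=(40\cdot45)^{2m}$.

### B. An elliptic quadric

Identify $\mathbb F_2^{4m}$ with $\mathbb F_q\times\mathbb F_q\times\mathbb F_{q^2}$, and consider the $\mathbb F_q$-valued quadratic form
$$Q(a,b,\zeta)=ab+\zeta^{q+1}.$$
It has $(2q-1)+(q^2-1)(q-1)=q^3-q^2+q$ zeros. Its polar form $\langle y,z\rangle=Q(y+z)+Q(y)+Q(z)$ is nondegenerate. Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. After a linear relabeling of the $F_y$, we may replace $(-1)^{y\cdot z}$ in (S11) by $\psi(\langle y,z\rangle)$.

The norm $\zeta^{q+1}$ takes each nonzero value of $\mathbb F_q$ exactly $q+1$ times. For $t\ne0$, it follows that
$$\sum_z\psi(tQ(z))=q\,\big(1-(q+1)\big)=-q^2 .$$
Define
$$u(z)=\sum_{t\in\mathbb F_q}\psi(tQ(z))=q\,\mathbf 1[Q(z)=0],\qquad \tau(z)=1+q^2\,\mathbf 1[z=0].$$
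Using $tQ(z)+\langle y,z\rangle=tQ(z+y/t)+Q(y)/t$ for $t\neq0$, we find
$$\hat u(y)=q^2\,\mathbf 1[y=0]-\sum_{t\ne0}\psi(Q(y)/t)=\tau(y)-u(y).$$
Also $\hat\tau=\tau$ and $0\le u\le q\tau$.

### C. Proof of Theorem 2

We now set
$$U_0=\sum_zu(z)E_z,\qquad U_1=\sum_yu(y)F_y,\qquad T_0=\sum_z\tau(z)E_z=q^2(E_0+F_0^\Gamma).$$
By the preceding identities, these operators satisfy (S7) with $k=l=q-1$. Both angles then equal $\theta=\arcsin(1/\sqrt{2q})$, and $U_0=\sqrt{q/2}\,X_0(\pi/2)$.

For $0\le\phi\le2\theta$, both coefficients in the definition of $X_j(\phi)$ are at most $2$, so $X_j(\phi)\le2T_j$. Hence (S8) gives
$$\operatorname{Tr}U_0\le\chi(U_0)\le c:=\sqrt{2q}\,\operatorname{Tr}T_0=2q^2\sqrt{2qR}.$$
Every PPT state $\sigma$ satisfies
$$\operatorname{Tr}[\sigma T_0]=q^2\big(\operatorname{Tr}[\sigma E_0]+\operatorname{Tr}[\sigma^\Gamma F_0]\big)\le h:=2q^2/\sqrt R .$$
By orthonormality,
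$$\operatorname{Tr}[U_0(U_0-T_0)]=(q^2-q)(q^3-q^2+q)-q^3\ge q^4(q-2).$$

Choose a product state $\sigma$, and form the state
$$\rho=\frac\varepsilon c\,U_0+\Big(1-\frac\varepsilon c\operatorname{Tr}U_0\Big)\sigma .$$
Subadditivity of $\chi$ gives $\chi(\rho)\le1+\varepsilon$. Since $\operatorname{Tr}[\sigma(U_0-T_0)]\ge-h$ and $q\ge4$, Lemma 2 gives
$$\kappa(\rho)\ge\frac{\varepsilon q^4(q-2)}{ch}-1=\frac{\varepsilon(q-2)}{4\sqrt{2q}}-1\ge\frac\varepsilon{16}\,2^{(m+1)/2}-1 .$$

Given $d$, take the largest $m$ with $50^{2m}\le d$. Because $50^4<2^{23}$, we have $2^{(m+1)/2}\ge d^{1/23}$. If $m\ge2$, embedding $\rho$ in $\mathbb C^d\otimes\mathbb C^d$ proves the theorem. If $m<2$, the claimed lower bound on $\kappa$ is negative, and a product state suffices. ∎

## VI. Finitely many copies

**Proof of Theorem 3.** The lower bound follows from subadditivity of $E^{(1)}_{\rm PPT}$.

For the upper bound, fix a closed chain of value $c$, continued forever, and let $\gamma=(d+1)/2$. As in the convergence proof of [6], we can close the chain early at any index $j$. Put $N=S_{j+1}-S_j^\Gamma\ge0$ and
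$$S_j'=S_j+\tfrac12\big(N^\Gamma+I_A\otimes\operatorname{Tr}_AN\big).$$
Lemma 1(b) gives $S_j'\ge S_j$, and
$$(S_j')^\Gamma=\tfrac12\big(S_j^\Gamma+S_{j+1}+I_A\otimes\operatorname{Tr}_AN\big)\ge0 .$$
By Bernoulli's inequality,
$$\operatorname{Tr}S_j'=t_j+\gamma(t_{j+1}-t_j)\le t_j\,(t_{j+1}/t_j)^\gamma .$$

Choose the first $j\ge0$ with $(t_{j+1}/t_j)^n\le1+1/\gamma$. It exists because the traces are eventually constant. Then $(\operatorname{Tr}S_j')^n\le3t_j^n$. For $i<j$, minimality of $j$ gives $t_i^n\le(1+1/\gamma)^{-(j-i)}t_j^n$.

By Lemma 1(a), the operators $S_0^{\otimes n},\dots,S_{j-1}^{\otimes n},(S_j')^{\otimes n}$ form a closed chain for $\rho^{\otimes n}$. Lemma 1(c) and a geometric sum now yield
$$\kappa(\rho^{\otimes n})\le(\gamma+3)\,t_j^n\le(d/2+4)\,c^n .$$
Let $c$ tend to $\chi(\rho)\ge1$ and apply (F1). ∎

For the number of copies, fix an accuracy $0<\varepsilon\le1$. Theorem 3 shows that $n\ge\varepsilon^{-1}\log(d/2+6)$ copies suffice. Conversely, the state of Theorem 2 has $E_{\rm PPT}\le2\varepsilon$. If $n$ copies reach accuracy $\varepsilon$ for this state, then
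$$3\varepsilon n\ge E^{(1)}_{\rm PPT}(\rho^{\otimes n})\ge E^{(1)}_{\rm PPT}(\rho)\ge\tfrac1{23}\log d-O_\varepsilon(1).$$

## VII. Separable Hilbert spaces

**Proof of Theorem 4.** If $\kappa(\rho)=\infty$, then by (F1) not even one copy can be prepared from finitely many ebits. Hence $E_{\rm PPT}(\rho)=\infty$.

For the remaining case, we use the following norm on differences of trace-class PPT operators:
$$\beta(X)=\inf\{\operatorname{Tr}[\sigma_++\sigma_-]:X=\sigma_+-\sigma_-,\ \sigma_\pm\text{ PPT}\}.$$
It is submultiplicative under tensor products, invariant under permutations of copies, and nonincreasing under local compressions. For a state, $\kappa\le\beta\le1+2\kappa$. The first inequality follows by taking $S=(\sigma_++\sigma_-)^\Gamma$, and the second by writing $\rho=(\rho+S^\Gamma)-S^\Gamma$. By (F1), the function
$$\beta_\infty(X):=\lim_n\beta(X^{\otimes n})^{1/n}\le\beta(X)$$
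therefore agrees with $\chi$ on positive operators with finite $\kappa$.

*Continuity in $\beta$.* Given $X$, $Y$, and $\delta>0$, there is a constant $L\ge1$ such that $\beta(X^{\otimes j})\le L(\beta_\infty(X)+\delta)^j$ for all $j$, and likewise for $Y$. Expanding the tensor power gives
$$\beta((X+Y)^{\otimes n})\le L^2\big(\beta_\infty(X)+\beta_\infty(Y)+2\delta\big)^n .$$
Thus $\beta_\infty$ is subadditive, and
$$|\beta_\infty(X)-\beta_\infty(Y)|\le\beta(X-Y). \tag{S12}$$

*Convergence of truncations.* Let $\sigma$ be trace class and PPT, and let $\Pi$ project onto the first $N$ basis vectors of one party. For $s>0$, put $M_\pm=s(I+\Pi)\pm s^{-1}(I-\Pi)$. Then
$$\sigma-\Pi\sigma\Pi=\tfrac14\big(M_+\sigma M_+-M_-\sigma M_-\big).$$
Both $M_\pm\sigma M_\pm$ are PPT, so
$$\beta(\sigma-\Pi\sigma\Pi)\le2s^2\operatorname{Tr}\sigma+\tfrac12s^{-2}\operatorname{Tr}[\sigma(I-\Pi)] .$$
Letting $N\to\infty$ and then $s\to0$ shows that the left side tends to zero. Truncating the two parties in turn, we obtain $\beta(\sigma-\Pi_N\sigma\Pi_N)\to0$.

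If $\kappa(\rho)<\infty$, then $\rho$ is a difference of two such operators. Hence $\beta(\rho-\Pi_N\rho\Pi_N)\to0$. Together with (S12) and $\operatorname{Tr}[\Pi_N\rho]\to1$, this proves $E_{\rm PPT}(\rho_N)\to E_{\rm PPT}(\rho)$.

*Additivity.* If $\rho$ and $\rho'$ both have finite $\kappa$, then $\rho_N\otimes\rho_N'\to\rho\otimes\rho'$ in $\beta$. Additivity then follows from (F2) and (S12). If either has infinite $\kappa$, both sides of the additivity identity are infinite.

*The example.* Let $0<\eta\le1$ satisfy $\log(1+\eta)\le\varepsilon$. By Theorem 2, there are states $\sigma_j$ with equal local dimensions such that $\chi(\sigma_j)\le1+\eta$ and $\kappa(\sigma_j)\ge4^j$. Place them on consecutive blocks of the two local bases, and set
$$\rho=\sum_{j\ge1}2^{-j}\sigma_j .$$
Compressing any feasible operator to the $j$th block shows that $\kappa(\rho)\ge2^{-j}\kappa(\sigma_j)\ge2^j$ for every $j$. Hence $E_{\rm PPT}(\rho)=\infty$.

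On the other hand, local compressions of closed chains are closed chains, so $\chi(\Pi_N\rho\Pi_N)$ is nondecreasing in $N$. When $N$ is the end of a block, subadditivity bounds it by $1+\eta$. Since $\operatorname{Tr}[\Pi_N\rho]\to1$, the limit of $E_{\rm PPT}(\rho_N)$ exists and is at most $\varepsilon$. ∎
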